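# Optimal fractional Brownian approximation of claims with a long memory, and the correction to the ruin probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider claims $U_i=G(\xi_i)$ with all moments finite, where $G$ has Hermite rank one and $\xi$ is a stationary Gaussian sequence whose covariance and spectral density behave like those of fractional Gaussian noise with index $H\in(\frac12,1)$. We couple the first $n$ centered partial sums with a Gaussian process with error $n^{2H-1}$, and with fractional Brownian motion with error $n^{\max(1-H,\,2H-1)}$. Both orders are optimal unless explicit constants vanish. For $H<\frac34$ both are below the previously known order $n^{1/2}$. For Poisson arrivals we then find the first correction to the fractional Brownian approximation of the finite-time ruin probability. It is a variance term of order $n^{1-2H}$ if $H<\frac23$ and a skewness term of order $n^{H-1}$ if $H>\frac23$, with coefficients given by Malliavin weights.

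## 1 Introduction

Consider an insurer who receives claims $U_1,U_2,\dots$ of mean $\mu>0$ at rate $n$, and whose surplus is
$$X^n_t=un^H+(\mu n+\sigma\theta n^H)\,t-\sum_{i=1}^{N_{nt}}U_i ,\tag{1}$$
where $N$ is a unit Poisson process independent of the claims. For claims with a long memory, the theorems of Taqqu [22] and Michna [16] give conditions under which $n^{-H}X^n$ converges weakly to
$$X_t=u+\sigma\theta t-\sigma W^H_t ,\tag{2}$$
where $W^H$ is a fractional Brownian motion with $H\in(\frac12,1)$. The corresponding ruin probabilities are
$$\Psi_n(u,T)=\mathbb P\Big(\inf_{t\le T}X^n_t<0\Big),\qquad \Psi_\sigma(u,T)=\mathbb P\Big(\inf_{t\le T}X_t<0\Big).$$
Nakamura and Shimizu [17] differentiate $\Psi_\sigma$ in $\sigma$ by Malliavin calculus and obtain confidence intervals for it. The insurer's own ruin probability, however, is $\Psi_n$. To use such an interval one has to know how far (2) is from (1).

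For independent claims this question is classical. Komlós, Major and Tusnády [13] give the optimal coupling with Brownian motion. Siegmund [21], Asmussen [2], Blanchet and Glynn [4] and Cohen and Young [10] give rates and corrections for the ruin probability. Optimal couplings with Brownian motion are also known under weak dependence; see Berkes, Liu and Wu [3] and the recent preprint [24].

Less is known under a long memory. Let $U_i=G(\xi_i)$, where $\xi$ is Gaussian and $G$ has Hermite rank one, and put $S_k=\sum_{i\le k}(U_i-\mu)$. To our knowledge the best result is that of Csáki, Csörgő and Kulik [11]. For Gaussian moving averages and claims of finite variance they obtain
$$\max_{k\le n}|S_k-\sigma W^H_k|=o\big(n^{\max(1/2,\,2H-1)+\delta}\big)\quad\text{a.s., for every }\delta>0 .\tag{3}$$
Their coupling discards the nonlinear part of $G$, whose sums are at least of order $n^{1/2}$.

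In this paper we assume that the claims have all moments and that $\xi$ satisfies condition (A1) below, which covers fractional Gaussian noise. No smoothness of $G$ is needed. Theorem 1 gives couplings with
$$\Big\|\max_{k\le n}|S_k-Z_k|\Big\|_p\lesssim n^{2H-1},\qquad \Big\|\max_{k\le n}|S_k-\sigma W_k^H|\Big\|_p\lesssim n^{\max(1-H,\,2H-1)},\tag{4}$$
where $Z$ is Gaussian with the covariance of $S$. It also gives matching lower bounds, provided that certain explicit constants are nonzero. For every $H<\frac34$ the exponents are below $\frac12$. For $H>\frac34$ the upper bounds are of the known order, and the lower bound shows that no coupling does better. Under a sign condition and for $H<\frac34$, $Z$ may be taken to be a mixed fractional Brownian motion, the surplus model of Cai and Xiao [7].

Theorem 2 states that, for a finite horizon and some $\gamma>0$,
$$\Psi_n(u,T)=\Psi_\sigma(u,T)+d_1n^{1-2H}+d_2n^{H-1}+O\big(n^{-\min(2H-1,\,1-H)-\gamma}\big).\tag{5}$$
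It identifies $d_1,d_2$ and gives conditions under which the leading term is nonzero. Under these conditions the error of the fractional Brownian model is at least of order $n^{-1/3}$, and its source changes at $H=\frac23$.

The proofs start from the bound of Ledoux, Nourdin and Peccati [14] on the Wasserstein distance by a Stein kernel, with the kernel built as in Nourdin and Peccati [18]. Stein kernels were brought into strong approximation by Chatterjee [9], and Campese [8] uses them for Edgeworth expansions in a fixed dimension. The new step is to use the symmetry of the Hessian in that argument. Of each pair of dyadic scales we integrate by parts in the coarser one and transport in the finer one, much as in Bony's paraproduct [6]. Errors then do not accumulate along the time axis.

Section 2 collects the assumptions and tools. Section 3 explains what (5) means for confidence intervals. We prove (4) in Section 4 and (5) in Section 5.

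## 2 Preliminaries

### 2.1 Notation and assumptions

Fix $H\in(\frac12,1)$ and put $D=2-2H$ and $\beta=\min(2H-1,1-H)\le\frac13$.

- $\lesssim$ hides constants that may depend on the model and on a moment order $p$, but not on $n$ or on dyadic levels. The letter $\gamma$ denotes a positive number that depends only on $H$ and may decrease from line to line.
- $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, $|\cdot|_\infty$ is the norm of $C[0,1]$, and $\|Y\|_{p,\infty}=\||Y|_\infty\|_p$.
- $\mathcal D_j$ is the set of dyadic subintervals of $[0,1]$ of length $2^{-j}$. The halves of $I$ are $I^-$ and $I^+$. We write $\langle I,J\rangle=1+\operatorname{dist}(I,J)/|I|$ for $I,J\in\mathcal D_j$, and $\langle k\rangle=1+|k|$.
- $e_I(t)=|I\cap[0,t]|/|I|$, and $\mathcal P_j$ is the span of $\{e_I:I\in\mathcal D_j\}$. For a path $y$ starting at $0$, $y^{(j)}\in\mathcal P_j$ is its polygonal interpolation.
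- $\partial_h$ is the derivative in the direction of a path $h$, and $\partial_I=\partial_{e_I}$. A function on $C[0,1]$ is *$j$-smooth* if it has bounded derivatives of all orders along $\mathcal P_j$.
- $y(h)=\int_0^1h\,dy$ for $h$ of bounded variation, and $y(I)=y(1_I)$.
- $\rho_J(t)=H(2H-1)\int_J|t-s|^{-D}ds$ and $w_{IJ}=1_I\rho_J+1_J\rho_I$. These functions are uniformly bounded and of uniformly bounded variation. For $I,J\in\mathcal D_j$ we have $0\le\rho_J\lesssim|I|^{2H-1}\langle I,J\rangle^{-D}$ on $I$.

We assume throughout that $U_i=G(\xi_i)$ and that the following hold.

**(A1)** $\xi$ is a stationary standard Gaussian sequence with covariance $r(k)=a^2H(2H-1)k^{-D}+O(k^{-2D})$ as $k\to\infty$, where $a>0$. It has a spectral density bounded below by a positive multiple of $|\lambda|^{1-2H}$ on $[-\pi,\pi]$.

**(A2)** $G$ is a Borel function, $G(\xi_0)$ has all moments, and $c_1>0$ in the expansion $G=\mu+\sum_{k\ge1}c_k\mathrm{He}_k$ in monic Hermite polynomials.

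Fractional Gaussian noise and standardized Gaussian ARFIMA$(0,H-\frac12,0)$ sequences satisfy (A1). Any nonconstant nondecreasing $G$ has $c_1>0$, so every nondegenerate claim distribution with all moments is allowed. The case $c_1<0$ reduces to ours on replacing $\xi$ by $-\xi$.

Put $\sigma=ac_1$ and $\kappa=ac_2/c_1$, and let $r_H$ be the covariance of fractional Gaussian noise. Since $\operatorname{Cov}(U_0,U_k)=\sum_qq!\,c_q^2r(k)^q$, we have
$$\Delta(k):=\operatorname{Cov}(U_0,U_k)-\sigma^2r_H(k)=O(\langle k\rangle^{-2D}).\tag{6}$$
We set $v=\sum_{k\in\mathbb Z}\Delta(k)$ if $H<\frac34$, and $v=0$ otherwise. For example, lognormal claims driven by fractional Gaussian noise have $\kappa>0$, and they have $v>0$ if $H<\frac34$.

### 2.2 Malliavin calculus for the fractional Brownian motion

Write $W=W^H$. Let $\mathcal H$ be the completion of the step functions on $[0,1]$ under
$$\|h\|^2_{\mathcal H}=\mathbb E[W(h)^2]=H(2H-1)\iint h(s)h(t)|s-t|^{-D}ds\,dt=C_H\int_{\mathbb R}|\hat h(\lambda)|^2|\lambda|^{1-2H}d\lambda ,$$
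and put $R(I,J)=\mathbb E[W(I)W(J)]$.

**Lemma 1.** *For each dyadic interval $I$ there is a Wiener integral $\zeta_I$ of $W$ with $\mathbb E[W_t\zeta_I]=e_I(t)$. Moreover,*
$$\operatorname{Var}\Big(\sum_{I\in\mathcal D_j}x_I\zeta_I\Big)\lesssim2^{2jH}\sum_{I\in\mathcal D_j}x_I^2 .$$

*Proof.* Let $g=2^j\sum x_I1_I$, and let $P$ be the trigonometric polynomial with coefficients $x_I$. Then
$$\int|\hat g(\lambda)|^2|\lambda|^{2H-1}d\lambda=2^{2jH}\int|P(\lambda)|^2\,4\sin^2(\lambda/2)|\lambda|^{2H-3}d\lambda\lesssim2^{2jH}\sum x_I^2,$$
because the $2\pi$-periodization of $\sin^2(\lambda/2)|\lambda|^{2H-3}$ is bounded. By Plancherel's theorem and the Cauchy–Schwarz inequality, the same bound holds for the squared norm of the functional $h\mapsto\int gh$ on $\mathcal H$. The Riesz theorem gives both claims. ∎

We denote Wick products, that is, iterated divergences of deterministic elements, by $:\!\cdots\!:$. For bounded measurable $\varphi$, the Cameron–Martin formula gives, at $y=0$,
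$$\partial_I\mathbb E\varphi(W+y)=\mathbb E[\varphi(W)\zeta_I],\qquad\partial_I\partial_J\mathbb E\varphi(W+y)=\mathbb E[\varphi(W):\!\zeta_I\zeta_J\!:].\tag{7}$$
The conditional expectation of a Wick product given a Gaussian subfamily is the Wick product of the conditional expectations (Janson [12], Chapter 4).

We also use the Gaussian Poincaré inequality in $L^p$ (Pisier [19], Theorem 2.2). Combined with Minkowski's inequality, it gives for a Gaussian vector $\eta$, a smooth $Q$ and $p\ge2$
$$\|Q(\eta)-\mathbb EQ(\eta)\|_p^2\lesssim\sum_{k,l}|\operatorname{Cov}(\eta_k,\eta_l)|\,\|\partial_kQ(\eta)\|_p\|\partial_lQ(\eta)\|_p .\tag{8}$$

### 2.3 Two results on couplings

**Proposition 1** (Sakhanenko [20]). *Let $p\ge2$. Independent centered variables $\chi_1,\dots,\chi_n\in L^p$ can be coupled with independent centered Gaussian variables $\chi_i'$ of the same variances so that*
$$\mathbb E\max_{k\le n}\Big|\sum_{i\le k}(\chi_i-\chi_i')\Big|^p\le C_p\sum_{i\le n}\mathbb E|\chi_i|^p .$$

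**Proposition 2** (Ambrosio, Gigli and Savaré [1], Theorem 8.2.1). *Let $(P_s)_{0\le s\le s_1}$ be a weakly continuous family of probability measures on $\mathbb R^d$. Suppose that $\partial_sP_s+\operatorname{div}(b_sP_s)=0$ in the sense of distributions, where $b$ is Borel and $\iint|b_s|^2dP_s\,ds<\infty$. Then there is a random absolutely continuous curve $(y_s)$ such that $y_s$ has law $P_s$ for every $s$ and $\dot y_s=b_s(y_s)$ for almost every $s$.*

Couplings with a common marginal are glued together without further comment.

## 3 Statistical problems

Theorem 2 below shows that $n^\beta(\Psi_n-\Psi_\sigma)$ has a limit $d$, and gives conditions for $d\ne0$. Suppose that $d\ne0$.

A random interval $\mathcal I_n$ of length $o_{\mathbb P}(n^{-\beta})$ is, with probability tending to one, too short to contain both $\Psi_n$ and $\Psi_\sigma$. Hence
$$\liminf_n\mathbb P(\Psi_\sigma\in\mathcal I_n)\ge1-\alpha\quad\Longrightarrow\quad\limsup_n\mathbb P(\Psi_n\in\mathcal I_n)\le\alpha .$$

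Suppose next that an estimator based on $m=m_n$ observations satisfies $\sqrt m(\widehat\Psi-\Psi_\sigma)\to N(0,s^2)$ in law, which is the type of statement obtained in [17]. Then $\sqrt m(\widehat\Psi-\Psi_n)$ has the same limit if and only if $m=o(n^{2\beta})$. Since $2\beta\le\frac23$, this is far fewer observations than there are claims.

If the two terms of (5) are added to $\widehat\Psi$, the limit persists for $m=o(n^{2\beta+2\gamma})$. Here these terms are taken as known; we do not study their estimation.

## 4 Strong approximation of the claims

**Theorem 1.** *Assume (A1) and (A2), and let $p\ge1$.*

1. *Let $Z$ be the centered Gaussian process with the covariance of $S$. If $H<\frac34$ and $v\ge0$, one may instead take $Z=\sigma W^H+\sqrt v\,W^{1/2}$ with independent summands. For every $n$ there is a coupling with $\|\max_{k\le n}|S_k-Z_k|\|_p\lesssim n^{2H-1}$.*
2. *For every $n$ there is a coupling with $\|\max_{k\le n}|S_k-\sigma W^H_k|\|_p\lesssim n^{\max(1-H,\,2H-1)}$.*
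3. *If $H<\frac34$, then in each of these statements one coupling serves for all $n$. Under it the bound also holds almost surely, with an extra factor $(\log n)^{2/p}$.*
4. *If $\kappa\ne0$, then $\mathbb E|S_n-\mathcal N|\gtrsim n^{2H-1}$ for all large $n$ and every centered Gaussian variable $\mathcal N$ on the same space. If $H<\frac23$ and $v\ne0$, then $\mathbb E|S_n-\sigma W_n^H|\gtrsim n^{1-H}$ for all large $n$ and every coupling.*

From now on we may and do assume that $p\ge24$ and that $p$ is large in terms of $H$.

### 4.1 A Stein kernel for the claims

To cover Poisson arrivals later, let $E_i$ be independent standard exponential variables, independent of $\xi$. For $\nu\in\{0,\mu\}$ put
$$S^\nu_k=S_k-\nu\sum_{i\le k}(E_i-1),\qquad v_\nu=(v+\nu^2)/\sigma^2 .$$

The spectral density of $\xi$ is bounded below. We may therefore write $\xi_i=\eta_i+\epsilon_0\omega_i$, where $\epsilon_0>0$, $\omega$ is standard Gaussian white noise, and $\eta$ is an independent stationary Gaussian sequence. Its covariance $r_\eta$ equals $r$ away from $0$. (A related smoothing by an independent innovation is used in [15].) Define
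$$F(x)=\mathbb EG(x+\epsilon_0\omega_0)-\mu,\qquad\tau(x)^2=\nu^2+\operatorname{Var}G(x+\epsilon_0\omega_0),$$
$$F_1(x)=\int_0^1\mathbb EF'\big(tx+\sqrt{1-t^2}\,\eta_0\big)dt ,\qquad U_i'=F(\eta_i)+\tau(\eta_i)\omega_i',$$
where $\omega'$ is a standard Gaussian white noise independent of $\eta$. The sequence $U'$ has the same covariance as the increments of $S^\nu$.

**Lemma 2.**

1. *The functions $F,F_1,\tau^2$, all their derivatives, and $\tau'$ have all moments under the law of $\eta_0$. Moreover $\mathbb EF'(\eta_0)=\mathbb EF_1(\eta_0)=c_1$, $\mathbb EF''(\eta_0)=2c_2$ and $\mathbb EF_1'(\eta_0)=c_2$.*
2. *There is a coupling with $\|\max_{k\le n}|S_k^\nu-\sum_{i\le k}U_i'|\|_p\lesssim n^{1/p}$ for all $n$.*
3. *For smooth $\psi$ of finitely many variables with bounded gradient, $\mathbb E[U_i'\psi(U')]=\sum_j\mathbb E[\Gamma_{ij}\partial_j\psi(U')]$, where*
$$\Gamma_{ij}=\tau(\eta_i)^21_{\{i=j\}}+r_\eta(i-j)F_1(\eta_i)\big(F'(\eta_j)+\tau'(\eta_j)\omega_j'\big).\tag{9}$$

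*Proof.* 1. For $k\ge1$ we have $F^{(k)}(x)=\epsilon_0^{-k}\mathbb E[G(x+\epsilon_0\omega_0)\mathrm{He}_k(\omega_0)]$, and similarly with $G^2$ in place of $G$. Jensen's and Hölder's inequalities give the moments for $F$, $F_1$, $\tau^2$ and their derivatives.

Since $G$ is not constant, $\tau>0$. With $\widetilde G=G(x+\epsilon_0\omega_0)-\mu-F(x)$ we have
$$|2\tau\tau'(x)|=\epsilon_0^{-1}|\mathbb E[\widetilde G^2\omega_0]|\le\epsilon_0^{-1}\tau(x)\,\mathbb E[\widetilde G^2\omega_0^2]^{1/2},$$
which gives the moments of $\tau'$. Differentiating $\mathbb EF(\eta_0+y)=\mathbb EG(\xi_0+y)-\mu$ at $y=0$ gives $\mathbb EF^{(k)}(\eta_0)=k!\,c_k$. The values for $F_1$ follow.

2. Given $\eta$, the variables $U_i-\mu-\nu(E_i-1)-F(\eta_i)$ are independent and centered, with variances $\tau(\eta_i)^2$. Apply Proposition 1 conditionally on $\eta$, independently on each block $2^k\le i<2^{k+1}$. The couplings can be chosen measurably in $\eta$ (Villani [23], Corollary 5.22). The error is $\lesssim\sum_{2^k\le n}2^{k/p}\lesssim n^{1/p}$.

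3. We have $F(x)=xF_1(x)-r_\eta(0)F_1'(x)$, as one checks on Hermite polynomials. Now integrate by parts in $\eta$ for the term $F(\eta_i)$, and in $\omega_i'$ for the term $\tau(\eta_i)\omega_i'$. ∎

For an integer $n$, let $Y_n$ be the polygonal line through the points $(k/n,\ \sigma^{-1}n^{-H}\sum_{i\le k}U_i')$, $0\le k\le n$. By (8) and the conditional normality of the second part of $U'$, we have $\|Y_n(t)-Y_n(s)\|_p\lesssim|t-s|^H$. Kolmogorov's criterion then gives $\|\max_{[0,t]}|Y_n|\|_p\lesssim t^H$.

Choose $L$ with $2^L\le n<2^{L+1}$, and put $Y=Y_n^{(L)}$. A union bound over $\mathcal D_L$ shows that $\|Y-Y_n\|_{p,\infty}$ and $\|W^{(L)}-W\|_{p,\infty}$ are $\lesssim n^{-H+1/p}$.

Let $\pi_i^I$ be the length of $nI\cap[i-1,i]$, and define
$$\Gamma(I,J)=\frac1{2\sigma^2n^{2H}}\sum_{i,j}\pi_i^I\pi_j^J(\Gamma_{ij}+\Gamma_{ji}),\qquad\mathcal E(I,J)=\Gamma(I,J)-R(I,J)-v_\nu n^{1-2H}|I\cap J| .$$
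Both are symmetric and additive in each interval. We call such objects *forms*. Lemma 2 gives $\mathbb E\Gamma(I,J)=\mathbb E[Y(I)Y(J)]$ and, for $L$-smooth $\varphi$,
$$\sum_{I\in\mathcal D_L}\mathbb E[Y(I)\,\partial_I\varphi(Y)]=\sum_{I,J\in\mathcal D_L}\mathbb E[\Gamma(I,J)\,\partial_I\partial_J\varphi(Y)].\tag{10}$$

**Lemma 3.** *Uniformly in $j\le L$ and $I,J\in\mathcal D_j$,*
$$\|\mathcal E(I,J)\|_p\lesssim n^{H-1}|I|^{3H-1}\langle I,J\rangle^{-D},\tag{11}$$
$$\big\|\mathcal E(I,J)-\tfrac32\kappa\,n^{H-1}Y_n(w_{IJ})\big\|_2\lesssim n^{H-1-\gamma}.\tag{12}$$

*Proof.* Put $\ell=n|I|\ge1$ and $\varpi=\ell^{2H-1}\langle I,J\rangle^{-D}$. The sequences $\pi^I,\pi^J$ are supported on $O(\ell)$ integers. We have $\sum_j\pi_j^J\langle i-j\rangle^{-D}\lesssim\varpi$ on the support of $\pi^I$, and symmetrically. Write $\sum\pi_i^I\pi_j^J\Gamma_{ij}=Q_1+Q_2+Q_3$, where the three terms contain $\tau^2$, $F'$ and $\tau'$ respectively.

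*The mean.* It equals
$$\sum_{i,j}\pi^I_i\pi^J_j\big(\sigma^2r_H(i-j)+\Delta(i-j)+\nu^21_{\{i=j\}}\big).$$
The step function with values $\pi^I_i$ differs from $1_{nI}$ on at most two unit cells. So the first part is $\sigma^2n^{2H}R(I,J)+O(\varpi)$.

If $\langle I,J\rangle>5$, the rest is $O(\ell^{2-2D}\langle I,J\rangle^{-2D})$ by (6). Otherwise we use
$$\sum_i\pi_i^I\pi^J_{i+k}=n|I\cap J|+O(\min(\ell,\langle k\rangle)).$$
For $H<\frac34$ this shows that the rest is $(v+\nu^2)n|I\cap J|+O(\ell^{2-2D})$. For $H\ge\frac34$ the part with $\Delta$ is $O(\ell^{2-2D}\log2\ell)$ by (6) directly. Since $2-2D=4H-2<3H-1$, in all cases
$$|\mathbb E\,\mathcal E(I,J)|\lesssim n^{-2H}\ell^{3H-1-\gamma}\langle I,J\rangle^{-D}.$$

*The fluctuation.* Given $\eta$, the variable $Q_3$ is centered Gaussian, and so $\|Q_3\|_p\lesssim\ell^{1/2}\varpi$. The sum $Q_1+Q_2$ depends on $O(\ell)$ coordinates of $\eta$, and each partial derivative has $L^p$ norm $\lesssim\varpi$. Here we use that $Q_1=0$ unless $\langle I,J\rangle\le5$. By (8), the fluctuation of $Q_1+Q_2$ is $\lesssim\ell^H\varpi$. This proves (11).

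*The linear part.* Call a term negligible if, after centering, it is $O(n^{3H-1-\gamma})$ in $L^2$. Put
$$\varrho_n=\sum_{|k|\le n}\langle k\rangle^{-2D}\lesssim n^{2H-1-\gamma}.$$
The term $Q_3$ is negligible by the bound above, and $Q_1$ has fluctuation $O(n^H)$ by (8). In $Q_2$ write $F_1=c_1+\psi_1$ and $F'=c_1+\psi_2$.

Consider first the part containing $\psi_1(\eta_i)\psi_2(\eta_j)$. By (8) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_j\pi_j^Jr_\eta(i-j)\psi_2(\eta_j)\Big\|_4^2\lesssim\sum_{j,l\le n}\big(\langle i-j\rangle\langle i-l\rangle\langle j-l\rangle\big)^{-D}\lesssim n^{2H-1}\varrho_n,$$
and likewise for $\psi_1$. So the partial derivatives of this part are $O(n^{2H-1-\gamma})$ in $L^2$, and it is negligible by (8).

The sequences $\psi_1(\eta_i)-c_2\eta_i$, $\psi_2(\eta_i)-2c_2\eta_i$ and $U_i'-c_1\eta_i$ have covariances $O(\langle k\rangle^{-2D})$, by their Hermite expansions. Their sums with weights $O(n^{2H-1})$ are $O(n^{2H-1}(n\varrho_n)^{1/2})$ in $L^2$, hence negligible. After symmetrization there remains
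$$\tfrac32c_2\sum_{i,j}\pi_i^I\pi_j^Jr_\eta(i-j)(U_i'+U_j').$$
By (A1), $\sum_j\pi_j^Jr_\eta(i-j)=a^2n^{2H-1}\rho_J(t)+O(\varrho_n)$ whenever $nt\in[i-1,i]$. The last display is therefore
$$\tfrac32c_2a^2\sigma n^{3H-1}Y_n(w_{IJ})+O_{L^2}(\varrho_nn^H).$$
Since $c_2a^2/\sigma=\kappa$, this and the bound on the mean give (12). ∎

### 4.2 Transport along the finer scale

Let $M$ be a random form, independent of $W$, such that for $j\le L$ and $I,J\in\mathcal D_j$
$$\|M(I,J)\|_p\le K_1|I\cap J|+K_2|I|^{3H-1}\langle I,J\rangle^{-D}.\tag{13}$$
Put $\mathcal L_j=\sum_{I,J\in\mathcal D_j}M(I,J)\partial_I\partial_J$ and $\mathcal L_{-1}=0$. Let $\Lambda_I=\frac12(e_{I^-}-e_{I^+})$, which is a tent of height $\frac12$ supported on $I$. With $I_0=[0,1]$, define the random paths $V_0=M(I_0,I_0)\zeta_{I_0}e_{I_0}$ and, for $j\ge1$,
$$V_j=\sum_{I\in\mathcal D_{j-1}}\alpha_I\Lambda_I,\qquad\alpha_I=\sum_{J\in\mathcal D_{j-1}\cup\mathcal D_j}\big(M(I^-,J)-M(I^+,J)\big)\zeta_J .\tag{14}$$

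**Lemma 4.** *For $j\le L$ and $I\in\mathcal D_{j-1}$,*
$$\|\alpha_I\|_p\lesssim K_12^{-j(1-H)}+K_22^{-j(2H-1)}\Big(\sum_{k=1}^{2^j}k^{-2D}\Big)^{1/2},\tag{15}$$
$$\|V_j\|_{p,\infty}\lesssim(K_1+K_2)2^{-\gamma j}.\tag{16}$$
*Let $\bar Y$ be $Y^\circ+bW$ or $Y^\circ+bW^{(L)}$, where $b>0$ and $(Y^\circ,M)$ is independent of $W$. Then for $L$-smooth $\varphi$*
$$b\,\mathbb E[(\mathcal L_j-\mathcal L_{j-1})\varphi(\bar Y)]=\mathbb E[\partial_{V_j}\varphi(\bar Y)].\tag{17}$$

*Proof.* Given $M$, the variable $\alpha_I$ is centered Gaussian. By Lemma 1 and additivity, its variance is
$$\lesssim2^{2jH}\sum_{J\in\mathcal D_j}\big(M(I^-,J)^2+M(I^+,J)^2\big).$$
Minkowski's inequality and (13) give (15).

The tents of one level have disjoint interiors, so $\|V_j\|_{p,\infty}\le2^{j/p}\max_I\|\alpha_I\|_p$. Also $\sum_{k\le2^j}k^{-2D}\le\sum_{k\le 2^j}k^{-D}\lesssim2^{j(2H-1)}$. Thus (16) holds with $\gamma=\frac12\min(1-H,H-\frac12)$ once $p\ge1/\gamma$.

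For any additive interval function $m$ we have
$$m(I^-)\partial_{I^-}+m(I^+)\partial_{I^+}=m(I)\partial_I+\big(m(I^-)-m(I^+)\big)\partial_{\Lambda_I}.$$
Since $M$ is symmetric and the derivatives commute, $\mathcal L_j-\mathcal L_{j-1}$ factors as a difference of squares:
$$\mathcal L_j-\mathcal L_{j-1}=\sum_{I\in\mathcal D_{j-1}}\ \sum_{J\in\mathcal D_{j-1}\cup\mathcal D_j}\big(M(I^-,J)-M(I^+,J)\big)\partial_J\partial_{\Lambda_I}.$$
Condition on $(Y^\circ,M)$ and use (7) to replace $b\,\partial_J$ by multiplication by $\zeta_J$. This gives (17). The case $j=0$ is immediate. ∎

**Proposition 3.** *Let $Z=cW^{(L)}+Z'$, where $c>0$ and $Z'$ is a centered Gaussian element of $\mathcal P_L$. Take $W$, $Z'$ and $(Y,\Gamma)$ independent. Let $V=\sum_{j\le L}V_j$ be built from $M(I,J)=\Gamma(I,J)-\mathbb E[Z(I)Z(J)]$. Then there is a coupling $(Y^*,Z^*)$ of the laws of $Y$ and $Z$ such that, for every seminorm $\mathsf N$ on $\mathcal P_L$,*
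$$\|\mathsf N(Y^*-Z^*)\|_p\le c^{-1}\|\mathsf N(V)\|_p .$$

*Proof.* Let $Y^s=Y\cos s+Z\sin s$ for $0\le s\le\frac\pi2$. By (10), its analogue for the Gaussian path $Z$, and (17),
$$\frac d{ds}\mathbb E\varphi(Y^s)=-\sin s\cos s\ \mathbb E[\mathcal L_L\varphi(Y^s)]=-c^{-1}\cos s\ \mathbb E[\partial_V\varphi(Y^s)].\tag{18}$$
So the laws of $Y^s$ solve the continuity equation on $\mathcal P_L$ with
$$b_s(y)=-c^{-1}\cos s\ \mathbb E[V\mid Y^s=y].$$
Let $Y^*,Z^*$ be the endpoints of the curve given by Proposition 2. By Minkowski's and Jensen's inequalities,
$$\|\mathsf N(Y^*-Z^*)\|_p\le\int_0^{\pi/2}\|\mathsf N(b_s(Y^s))\|_p\,ds\le c^{-1}\|\mathsf N(V)\|_p .\qquad∎$$

Take $Z=W^{(L)}$. By (11), condition (13) holds with $K_1\lesssim n^{1-2H}$ and $K_2\lesssim n^{H-1}$. Hence, on an extension of the space carrying $(\eta,\omega')$, there is a fractional Brownian motion $\widetilde W$ with
$$\|Y_n-\widetilde W\|_{p,\infty}\lesssim n^{-\beta}.\tag{19}$$

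*Proof of Theorem 1.* Take $\nu=0$. Part 2 follows from (19) and Lemma 2.

For part 1 we may assume $n=2^L$. We rescale $Z$ in the same way as $Y_n$. The covariance of $U$ is $c_1^2r$ plus a positive definite sequence. By (A1), $r$ minus a small multiple of $r_H$ is positive definite. So both choices of $Z$ have the form required in Proposition 3, with $c$ independent of $n$. For the first choice $M=\mathcal E-\mathbb E\mathcal E$, and for the second $M=\mathcal E$. In both cases $K_1=0$ and $K_2\lesssim n^{H-1}$. Now use (16) and Lemma 2.

For part 3, note that $\sum k^{-2D}<\infty$ when $H<\frac34$. Carry out the construction with $2^L$ terms, and use the seminorms $\mathsf N(y)=\max_{[0,t]}|y|$ with $t=2^{-k}$, $k\le L$. For $j\le k$, only one tent of $V_j$ meets $(0,t)$, and it is $\lesssim2^{j-k}$ there. For $j>k$, at most $2^{j-k}$ tents meet $(0,t)$. Summing (15) over $j$ gives
$$\|\mathsf N(V)\|_p\lesssim K_1t^{1-H}+K_2t^{2H-1}.$$
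In the original scale these are the required bounds for all $n\le2^L$ at once, with constants independent of $L$. The couplings have consistent marginals, so they have a weak limit point as $L\to\infty$. Fatou's lemma preserves the bounds, and we glue the limit with the coupling of Lemma 2. Markov's inequality and the Borel–Cantelli lemma along $n=2^k$ give the almost sure statement.

For part 4, write $\Gamma=\Gamma(I_0,I_0)$, $\rho=\rho_{I_0}$ and $\sigma_n^2=\mathbb E\Gamma$. By (12) and (19),
$$\sigma_n^2=1+v_0n^{1-2H}+o(n^{H-1}),\qquad\Gamma-\sigma_n^2=3\kappa n^{H-1}\widetilde W(\rho)+o_{L^2}(n^{H-1}).$$
The first identity in (18), with $Z=\sigma_nW^{(L)}$ and $\varphi(y)=e^{iy(1)}$, gives
$$\mathbb Ee^{iY(1)}-e^{-\sigma_n^2/2}=-\int_0^{\pi/2}\sin s\cos s\ \mathbb E\big[(\Gamma-\sigma_n^2)e^{iY^s(1)}\big]ds .$$
By (19), $\mathbb E[\widetilde W(\rho)e^{iY^s(1)}]\to ie^{-1/2}\cos s\int_0^1\rho^2$. Therefore
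$$\mathbb Ee^{iY(1)}=e^{-\sigma_n^2/2}-i\kappa e^{-1/2}n^{H-1}\int_0^1\rho^2+o(n^{H-1}).$$
By Lemma 2 the same holds with $S_n/(\sigma n^H)$ in place of $Y(1)$. The sine is 1-Lipschitz and has mean zero under every centered Gaussian law, so the imaginary part gives the first lower bound. The real part, compared with $\mathbb E\cos W_1=e^{-1/2}$, gives the second. ∎

## 5 Expansion of $\Psi_n$

For $f\in C[0,1]$ put $m_f(y)=\max_{[0,1]}(y-f)$ and $\mathbf 1_f(y)=1_{\{m_f(y)>0\}}$. For bounded measurable $\varphi$ define
$$A_j[\varphi]=\frac12\sum_{I\in\mathcal D_j}|I|\,\mathbb E\big[\varphi(W):\!\zeta_I^2\!:\big],\qquad B_j[\varphi]=\sum_{I,J\in\mathcal D_j}\mathbb E\big[\varphi(W):\!\zeta_I\zeta_JW(1_I\rho_J)\!:\big].\tag{20}$$
By Lemma 1, both Malliavin weights have $L^2$ norm $\lesssim2^{4j}$.

**Theorem 2.**

1. *For $x>0$, $\vartheta\in\mathbb R$ and $f(t)=x+\vartheta t$, the limits $A(x,\vartheta)=\lim_jA_j[\mathbf 1_f]$ and $B(x,\vartheta)=\lim_jB_j[\mathbf 1_f]$ exist. The functions $A$ and $B$ are real analytic and linearly independent on $(0,\infty)\times\mathbb R$. Moreover $A(x,\vartheta)>0$ whenever $\mathbb E\mathbf 1_f(W)<\frac12$.*
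2. *Assume (A1), (A2) and $\mu>0$. Fix $u>0$, $\theta\in\mathbb R$ and $T\in(0,\infty)$, and put $x=u/(\sigma T^H)$ and $\vartheta=\theta T^{1-H}$. Then, for some $\gamma=\gamma(H)>0$,*
$$\Psi_n(u,T)=\Psi_\sigma(u,T)+\frac{v+\mu^2}{\sigma^2}\,\frac{A(x,\vartheta)}{(nT)^{2H-1}}+\kappa\,\frac{B(x,\vartheta)}{(nT)^{1-H}}+O(n^{-\beta-\gamma}).\tag{21}$$

Thus the limit $d$ of Section 3 exists. It is nonzero if $H<\frac23$, $v+\mu^2\ne0$ and $\Psi_\sigma(u,T)<\frac12$. If $H\ge\frac23$ and $\kappa\ne0$, it is nonzero for all $(u,\theta)$ outside a closed set of Lebesgue measure zero.

We first smooth the indicator. Let $\mathcal F_c$ be the set of $f\in C[0,1]$ with $f\ge c$ on $[0,c]$, where $0<c\le1$. For $0<\varepsilon\le1$ and a level $L$, there are $L$-smooth functions $\varphi_\pm$ with
$$\begin{gathered}1_{\{m_f\ge3\varepsilon\}}\le\varphi_-\le1_{\{m_f>\varepsilon\}},\qquad1_{\{m_f\ge-\varepsilon\}}\le\varphi_+\le1_{\{m_f>-3\varepsilon\}},\\|\partial_h\varphi_\pm|\le\varepsilon^{-1}|h|_\infty1_{\{|m_f|\le3\varepsilon\}}\qquad(h\in\mathcal P_L).\end{gathered}\tag{22}$$
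To obtain them, compose $m_f$ with a ramp of width $\varepsilon$ centered at $\mp2\varepsilon$. Then convolve along $\mathcal P_L$ with a smooth density supported in $\{|h|_\infty\le\varepsilon/2\}$.

**Lemma 5.** *Let $\bar Y$ be as in Lemma 4, with $b\le1$ and $\|\max_{[0,t]}|\bar Y|\|_p\lesssim t^H$ for $t=2^{-k}$. If $\bar Y=Y^\circ+bW^{(L)}$, assume this only for $k\le L$, and let $\varepsilon\ge2^{-L}$. Then, uniformly in $f\in\mathcal F_c$ and for any random $V\in\mathcal P_L$,*
$$\mathbb P\big(|m_f(\bar Y)|\le4\varepsilon\big)\lesssim(\varepsilon/b)^{1-1/p},\tag{23}$$
$$\mathbb E|\partial_V\varphi_\pm(\bar Y)|\lesssim\varepsilon^{-2/p}\,b^{-1+1/p}\,\|V\|_{p,\infty}.\tag{24}$$

*Proof.* For (23) we may assume that $\varepsilon/b$ is small. Let $I=[0,t]$ be the shortest such dyadic interval with $t^H\ge(\varepsilon/b)^{1/p}$. Then $\varepsilon\le t\le c$. The event in (23) implies that $\max_I|\bar Y|\ge c/2$ or that $|\max_{[t,1]}(\bar Y-f)|\le4\varepsilon$. The first event has probability $\lesssim t^{Hp}\lesssim\varepsilon/b$.

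For the second, write $W=W^\circ+\chi e_I$, where $\chi=\zeta_I/\operatorname{Var}\zeta_I$ is independent of $W^\circ$. By Lemma 1 the density of $\chi$ is $\lesssim t^{-H}$. Since $e_I=1$ on $[t,1]$, the maximum over $[t,1]$ is $b\chi$ plus an independent variable. So the second event has probability $\lesssim\varepsilon/(bt^H)$. This proves (23), and (24) follows from (22) and Hölder's inequality. ∎

Let $\widetilde W$ be a fractional Brownian motion independent of $W$, and put $W^s=\widetilde W\cos s+W\sin s$. Consider the forms
$$M_A(I,J)=|I\cap J|,\qquad M_B(I,J)=\widetilde W(w_{IJ}).$$
Both satisfy (13) at all levels with $K_1,K_2\lesssim1$, by the bound on $\rho_J$ in Section 2.1. Conditioning the Wick products on $W^s$ gives
$$\begin{aligned}\sum_{I,J\in\mathcal D_j}\mathbb E\big[\varphi(W^s)M_A(I,J):\!\zeta_I\zeta_J\!:\big]&=2\sin^2s\ A_j[\varphi],\\\sum_{I,J\in\mathcal D_j}\mathbb E\big[\varphi(W^s)M_B(I,J):\!\zeta_I\zeta_J\!:\big]&=2\cos s\,\sin^2s\ B_j[\varphi].\end{aligned}\tag{25}$$

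**Proposition 4.** *Uniformly in $f\in\mathcal F_c$, the sequences $A_j[\mathbf 1_f]$ and $B_j[\mathbf 1_f]$ converge at rate $O(2^{-\gamma j})$ to limits $A(f)$ and $B(f)$.*

*Proof.* Take $\varphi=\varphi_+$ with $L=j$ and $\varepsilon=2^{-20j}$. By (23), replacing $\mathbf 1_f$ by $\varphi$ changes $B_j$ and $B_{j-1}$ by $O(2^{4j}\varepsilon^{1/4})=O(2^{-j})$.

Take $M=M_B$ and $s=\frac\pi4$. By (7) and (25), $\mathbb E[\mathcal L_k\varphi(W^s)]=\sqrt2\,B_k[\varphi]$ for $k\le j$. Hence (17), (24) and (16) give
$$|B_j[\varphi]-B_{j-1}[\varphi]|\lesssim2^{40j/p}\,2^{-\gamma j}.$$
For large $p$ this decays geometrically. The same argument with $M_A$ applies to $A_j$. ∎

Let $\widehat Y_n$ be the polygonal line through the points $(k/n,\ \sigma^{-1}n^{-H}S_k^\nu)$, $0\le k\le n$.

**Proposition 5.** *For $f\in\mathcal F_c$, uniformly in $|z|\le\frac12n^{-3/8}$,*
$$\mathbb P\big(m_f(\widehat Y_n)>z\big)=\mathbb E\mathbf 1_f(W)+v_\nu n^{1-2H}A(f)+\kappa n^{H-1}B(f)+O(n^{-\beta-\gamma}).$$

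*Proof.* Let $\varepsilon=n^{-3/8}$. By Lemma 2 and the interpolation bounds, $|\widehat Y_n-Y|_\infty$ and $|W^{(L)}-W|_\infty$ are at most $\varepsilon/2$ outside an event of probability $O(1/n)$. So, up to $O(1/n)$, the probability lies between $\mathbb E\varphi_-(Y)$ and $\mathbb E\varphi_+(Y)$. Let $\varphi$ be either function. Since $\frac38\cdot\frac{23}{24}>\frac13\ge\beta$, (23) gives
$$\mathbb E\varphi(W^{(L)})=\mathbb E\mathbf 1_f(W)+O(n^{-\beta-\gamma}).$$

Take $\widetilde W$ from (19), and take $W$ independent of $(\eta,\omega',\widetilde W)$. Put $M=\Gamma-R$ and $Y^s=Y\cos s+W^{(L)}\sin s$. By (22), $\mathbb E\varphi(Y^{1/n})-\mathbb E\varphi(Y)=O(n^{-5/8})$.

Fix $j\le L$, and split $\mathcal L_L$ in (18) into $\mathcal L_L-\mathcal L_j$ and $\mathcal L_j$. Using (17) for the first part and (7) for the second, we get
$$\begin{aligned}\mathbb E\varphi(Y^{1/n})-\mathbb E\varphi(W^{(L)})={}&\int_{1/n}^{\pi/2}\cos s\sum_{j<k\le L}\mathbb E[\partial_{V_k}\varphi(Y^s)]\,ds\\&+\int_{1/n}^{\pi/2}\cot s\sum_{I,J\in\mathcal D_j}\mathbb E\big[\varphi(Y^s)M(I,J):\!\zeta_I\zeta_J\!:\big]ds .\end{aligned}$$
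By (16), and by (24) with $b=\sin s$, the first integral is $O(n^{-\beta+1/p}2^{-\gamma j})$.

In the second integral we make two replacements. First, by (12) and (19),
$$M(I,J)=v_\nu n^{1-2H}M_A(I,J)+\tfrac32\kappa n^{H-1}M_B(I,J)+O_{L^2}(n^{-\beta-\gamma}).$$
Second, $\|\varphi(Y^s)-\mathbf 1_f(W^s)\|_2\lesssim n^{-\gamma}$ uniformly in $s$. Indeed, the two variables agree unless $|Y^s-W^s|_\infty>n^{-\beta/2}$ or $|m_f(W^s)|\le4n^{-\beta/2}$. The first event is controlled by (19). The second is controlled by (23) with $b=1$, since $W^s$ has the law of $W$.

There are $4^j$ terms, $\|:\!\zeta_I\zeta_J\!:\|_4\lesssim2^{2jH}$, and $\int_{1/n}^{\pi/2}\cot s\,ds\lesssim\log n$. By Hölder's inequality the two replacements cost $O(2^{4j}n^{-\beta-\gamma})$.

Now use (25) together with
$$\int_0^{\pi/2}\sin s\cos s\,ds=\frac12,\qquad\int_0^{\pi/2}\sin s\cos^2s\,ds=\frac13 .$$
The second integral becomes
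$$v_\nu n^{1-2H}A_j[\mathbf 1_f]+\kappa n^{H-1}B_j[\mathbf 1_f]+O(2^{4j}n^{-\beta-\gamma}).$$
The exponents $\gamma$ do not depend on $p$. Choose $2^j$ of order $n^{\gamma/5}$, then take $p$ large, and apply Proposition 4. ∎

*Proof of Theorem 2.*

*The expansion.* Replacing $(n,u,\theta)$ by $(nT,uT^{-H},\theta T^{1-H})$ reduces the claim to $T=1$. Put $f(t)=u/\sigma+\theta t$. Let $T_k=E_1+\dots+E_k$ be the jump times of $N$. For large $n$ the premium rate in (1) is positive, so ruin can only begin at a claim. It occurs if and only if
$$\frac{S^\mu_k}{\sigma n^H}>\frac u\sigma+\theta\,\frac{T_k}n\quad\text{for some }k\le N_n .$$

Let $n_\pm=\lfloor n\pm n^{3/5}\rfloor$. Outside an event of probability $O(1/n)$ we have $n_-\le N_n\le n_+$, and $|T_k-k|\le n^{3/5}$ for all $k\le n_+$. Since $f$ is affine, $m_f(\widehat Y_{n_\pm})$ is attained at a node. Hence, with $\nu=\mu$ and some constant $C$,
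$$\mathbb P\big(m_f(\widehat Y_{n_-})>Cn^{-2/5}\big)-O(n^{-1})\le\Psi_n\le\mathbb P\big(m_f(\widehat Y_{n_+})>-Cn^{-2/5}\big)+O(n^{-1}).$$
As $\frac25>\frac38$, Proposition 5 applies to both sides and gives (21).

*Analyticity.* The limits exist by Proposition 4. Fix $(x_0,\vartheta_0)$, and let $|x-x_0|\le x_0/2$ and $|\vartheta-\vartheta_0|\le1$. Choose dyadic intervals $I_j=[0,t_j]$ with $Kj\le t_j^{-2H}\le4Kj$, and put
$$f_j(t)=x_0+(x-x_0)e_{I_j}(t)+\vartheta t .$$
For large $j$, the functions $f$ and $f_j$ exceed $x_0/4$ on $I_j$ and agree elsewhere. By self-similarity and the Gaussian tail of the maximum, $\mathbb P(\max_{I_j}W>x_0/4)\lesssim2^{-10j}$ if $K$ is large. So
$$\widetilde B_j(x,\vartheta):=B_j[\mathbf 1_{f_j}]=B(x,\vartheta)+O(2^{-\gamma j}).$$

By Lemma 1, $f_j-x_0$ is a Cameron–Martin shift of squared norm $O(j)$. The Cameron–Martin formula therefore extends $\widetilde B_j$ to an entire function of $(x,\vartheta)$. It is bounded by $C^j$ on the complex polydisc with the same radii.

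Suppose a holomorphic function on a disc is bounded by $C^j$ and is $O(2^{-\gamma j})$ on the real diameter. The two-constants theorem, applied to each half-disc, shows that it is $O(2^{-\gamma j/2})$ on a smaller concentric disc that does not depend on $j$. Apply this to $\widetilde B_j-\widetilde B_{j-1}$, first in $x$ and then in $\vartheta$. It follows that $\widetilde B_j$ converges uniformly on a complex neighborhood of $(x_0,\vartheta_0)$. Thus $B$ is real analytic, and the same proof applies to $A$.

*Linear independence.* Fix $y\in\mathbb R$, and let $x\to\infty$ with $\vartheta=y-x$. Then $f\in\mathcal F_{1/2}$ eventually, and $\mathbf 1_f(W)\to1_{\{W_1>y\}}$ almost surely. We have
$$\mathbb E[W_1\zeta_I]=1,\qquad\sum_{I,J\in\mathcal D_j}\mathbb E[W_1W(1_I\rho_J)]=\int_0^1\rho_{I_0}^2 .$$
Let $\phi$ be the standard normal density. Conditioning on $W_1$ gives, for every $j$,
$$A_j[\mathbf 1_f]\to\tfrac12\,y\,\phi(y),\qquad B_j[\mathbf 1_f]\to(y^2-1)\,\phi(y)\int_0^1\rho_{I_0}^2 .$$
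By the uniformity in Proposition 4, $A$ and $B$ have the same limits. These are linearly independent functions of $y$.

*Positivity of $A$.* Let $\Phi$ be the standard normal distribution function, and suppose that $z=\Phi^{-1}(\mathbb P(W\le f))>0$. The set $\{y:y\le f\}$ is convex. By Ehrhard's inequality (Bogachev [5], Section 4.2), the function
$$\psi_I(\lambda)=\Phi^{-1}\big(\mathbb P(W+\lambda e_I\le f)\big)$$
is concave. Differentiating $1-\Phi(\psi_I)$ twice at $0$ and using (7), we obtain
$$\mathbb E[\mathbf 1_f(W):\!\zeta_I^2\!:]\ge\frac z{\phi(z)}\,\mathbb E[\mathbf 1_f(W)\zeta_I]^2 .$$
Since $\sum_{I\in\mathcal D_j}|I|\zeta_I=\zeta_{I_0}$, Jensen's inequality gives, for all $j$,
$$A_j[\mathbf 1_f]\ge\frac z{2\phi(z)}\,\mathbb E[\mathbf 1_f(W)\zeta_{I_0}]^2=\tfrac12\,z\,\phi(z)\,\psi_{I_0}'(0)^2 .$$
The concave function $\psi_{I_0}$ tends to $+\infty$ as $\lambda\to-\infty$, so $\psi_{I_0}'(0)<0$. Hence $A>0$. ∎

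## References

1. Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient flows in metric spaces and in the space of probability measures*. 2nd ed. Birkhäuser, Basel.
2. Asmussen, S. (1984). Approximations for the probability of ruin within finite time. *Scand. Actuar. J.*, 31–57.
3. Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* **42**, 794–817.
4. Blanchet, J. and Glynn, P. (2006). Complete corrected diffusion approximations for the maximum of a random walk. *Ann. Appl. Probab.* **16**, 951–983.
5. Bogachev, V. I. (1998). *Gaussian measures*. American Mathematical Society, Providence.
6. Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* **14**, 209–246.
7. Cai, C. and Xiao, W. (2021). Simulation of an integro-differential equation and application in estimation of ruin probability with mixed fractional Brownian motion. *J. Integral Equations Appl.* **33**, 1–17.
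8. Campese, S. (2013). Optimal convergence rates and one-term Edgeworth expansions for multidimensional functionals of Gaussian fields. arXiv:1305.6523.
9. Chatterjee, S. (2012). A new approach to strong embeddings. *Probab. Theory Related Fields* **152**, 231–264.
10. Cohen, A. and Young, V. R. (2019). Rate of convergence of the probability of ruin in the Cramér–Lundberg model to its diffusion approximation. arXiv:1902.00706.
11. Csáki, E., Csörgő, M. and Kulik, R. (2016). Strong approximations for long memory sequences based partial sums, counting and their Vervaat processes. *Period. Math. Hungar.* **73**, 208–223.
12. Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.
13. Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.
14. Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25**, 256–306.
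15. Mansanarez, P., Poly, G. and Zheng, G. (2026). Breuer–Major–Donsker invariance principle. arXiv:2607.11469.
16. Michna, Z. (1998). Self-similar processes in collective risk theory. *J. Appl. Math. Stochastic Anal.* **11**, 429–448.
17. Nakamura, S. and Shimizu, Y. (2022). Estimating the finite-time ruin probability of a surplus with a long memory via Malliavin calculus. arXiv:2206.09441.
18. Nourdin, I. and Peccati, G. (2012). *Normal approximations with Malliavin calculus*. Cambridge University Press.
19. Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167–241. Springer, Berlin.
20. Sakhanenko, A. I. (1985). Estimates in the invariance principle. *Trudy Inst. Mat.* **5**, 27–44. Nauka, Novosibirsk.
21. Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* **11**, 701–719.
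22. Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. Verw. Gebiete* **31**, 287–302.
23. Villani, C. (2009). *Optimal transport: old and new*. Springer, Berlin.
24. *Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes* (2026). arXiv:2612.25775.
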